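# How clear can a stable prior make the classification?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, mixture models, prior odds, label switching, doubly stochastic matrices, configuration spaces.

*AMS 2020 subject classifications:* 62H30, 62F15, 55R80, 55S91.

## ABSTRACT

Unclassified observations are drawn from $K$ distinct, equally likely populations, each with a parameter in an open convex subset of $\mathbb R^d$. Suppose the populations are estimated consistently up to labelling. A continuous prior density that excludes no set of distinct populations then fixes the limiting posterior probability that a given class name belongs to a given population. It is shown that the highest value such a prior can guarantee for the largest of these probabilities, over all true parameters, is the reciprocal of an integer $m$. For prime $K$, $m=\min(d,K)$. If $d\ge2$ and $K$ is not a prime power, then $m\le\min(d-1,q)$, where $q$ is the largest prime power dividing $K$, with equality when $q$ is prime or $d\ge 2q-1$. In every case $m$ is determined within a factor of two. A guarantee above one half is possible exactly when $d=1$, or when $d=2$ and $K$ is not a prime power.

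## RÉSUMÉ

On observe un échantillon non classifié de $K$ populations distinctes et équiprobables, à $d$ paramètres chacune, estimées de façon convergente à une permutation près. Pour les densités a priori continues n'excluant aucun ensemble de populations distinctes, la meilleure valeur garantie de la plus grande probabilité limite qu'un nom de classe désigne une population est l'inverse d'un entier. Cet entier vaut $\min(d,K)$ si $K$ est premier, et il est toujours déterminé à un facteur deux près.

## 1. INTRODUCTION

Suppose that objects are to be assigned to $K$ equally likely classes, and that the few classified observations available have been absorbed into the prior. Cooley and MacEachern (1999) showed that a growing unclassified sample locates the populations but leaves their names to the prior. If the prior density is continuous, the posterior odds of the labellings converge to their prior odds at the truth. Without continuity they may fluctuate forever, and so those authors recommend priors with stable odds. In their example, stabilizing the odds reduced the number of *clear classifications*, those with posterior probability at least 0.8, from 54 to none.

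In this paper we ask how much clarity must be given up for stability. We require as little as possible of each: the prior odds need only be continuous, and only one class need be named with confidence, a class that may change with the true parameter. How much confidence can a prior guarantee? For prime $K$ and $d$ parameters per population, the answer is exactly $1/\min(d,K)$. For other $K$ it depends on the factorization of $K$. We find it within a factor of two in all cases, and exactly, for every $d$, on a set of $K$ of density one.

Label switching is reviewed by Jasra, Holmes and Stephens (2005). Kunkel and Peruggia (2020) use the Cooley–MacEachern limit to score a prior by the probability of its most likely labelling at a given parameter. We know of no statistical work on what can be guaranteed at all parameters.

The closest results are topological. Dym, Lawrence and Siegel (2024) and Baris (2026) study continuous random orderings of $K$ points. The latter's explicit construction would give a guarantee of $1/\{(d-1)(K-1)+1\}$ here, where we obtain at least $1/d$ for every $K$. Their lower bounds concern entire orderings and do not limit the confidence in a single class. For prime powers, the Borsuk–Ulam theorem of Blagojević and Ziegler (2014) yields the ceiling $\lceil K/d\rceil/K$, which can be almost twice the true value. For other $K$, the maps of Crabb (2022) and of Avvakumov, Karasev and Skopenkov (2023) show that a complete tie among the classes can be avoided. They do not give the best margin.

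Section 2 states the results. Section 3 constructs an optimal prior for three classes and tabulates the guarantee for normal populations. Section 4 concludes. Proofs, with the sources of the methods used, are in the Appendix.

## 2. NOTATION AND THEORETICAL RESULTS

Let $K\ge2$, and let $\Theta\subset\mathbb R^d$ be open and convex. Here $d$ counts parameters, not predictors. The class conditional densities $g(\mathbf x|\eta)$, $\eta\in\Theta$, are jointly measurable, positive and continuous in $\eta$. Given $\theta=(\eta_1,\dots,\eta_K)$, the observations $\mathbf X_1,\dots,\mathbf X_N$ are independent with density $K^{-1}\sum_i g(\mathbf x|\eta_i)$.

Let $\mathcal C\subset\Theta^K$ be the set on which the $\eta_i$ are distinct, and let $\theta_0\in\mathcal C$ be the true value. For a permutation $\sigma$, write $\theta_\sigma=(\eta_{\sigma(1)},\dots,\eta_{\sigma(K)})$. Let $N_\epsilon(\theta)$ be the $\epsilon$-neighbourhood of $\theta$.

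Call a prior $\Pi$ *stable* if it has a continuous density $\pi$ with $\sum_\sigma\pi(\theta_\sigma)>0$ throughout $\mathcal C$. Our starting point is the following limit.

**RESULT 1** (Cooley and MacEachern). *Let the prior be stable, and suppose the posterior concentrates almost surely on every neighbourhood of the set of permutations of $\theta_0$. Then, for small $\epsilon$,*
$$\Pi(N_\epsilon(\theta_{0\sigma})\mid\mathbf X_1,\dots,\mathbf X_N)\longrightarrow w_\sigma(\theta_0)\equiv\frac{\pi(\theta_{0\sigma})}{\sum_\tau\pi(\theta_{0\tau})}\qquad(a.s.).$$

They obtain the concentration from Berk (1966), under regularity and identifiability conditions. We need it only to interpret the quantities defined next.

The limiting probability that class $i$ is the $j$th population is
$$M_{ij}(\theta_0)=\sum_{\sigma:\,\sigma(i)=j}w_\sigma(\theta_0).$$
Let $Z_1$ be the class of $\mathbf X_1$. Its posterior distribution is the posterior mean of a bounded continuous function of $\theta$, so Result 1 gives
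$$P(Z_1=i\mid\mathbf X_1,\dots,\mathbf X_N)\longrightarrow\sum_j M_{ij}(\theta_0)\frac{g(\mathbf X_1|\eta_{0j})}{\sum_l g(\mathbf X_1|\eta_{0l})}.\tag{1}$$

Write $\|M\|$ for the largest entry of a matrix, and call $\|M(\theta_0)\|$ the *clarity* of the prior at $\theta_0$. By (1), no observation has a limiting class probability above the clarity. When the populations barely overlap, most observations from one of them nearly attain it. We study
$$c(K,d)=\sup_{\text{stable }\Pi}\ \inf_{\theta\in\mathcal C}\|M(\theta)\|.$$

The matrix $M(\theta)$ is doubly stochastic and continuous in $\theta$. It is also *equivariant*: permuting the populations permutes its columns, $M_{ij}(\theta_\tau)=M_{i\tau(j)}(\theta)$.

The limits on clarity found below are not caused by populations that nearly coincide. Blagojević and Ziegler (2014) construct a compact, permutation-invariant set onto which the space of $K$ distinct points of $\mathbb R^d$ retracts equivariantly. Fix any ball in $\Theta$, and let $\mathcal F\subset\mathcal C$ be a translated and rescaled copy of this set with all $\eta_i$ in the ball. It can be chosen so that the $\eta_i$ are separated by a fraction of the radius depending only on $K$ and $d$. If $\Theta=\mathbb R^d$, they can therefore be as far apart as we please.

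Let $\mathcal A_m$ be the set of nonzero, nonnegative $K\times K$ matrices with at most $m$ positive entries in each row and each column. Let $m(K,d)\le K$ be the least $m$ for which there is a continuous equivariant map $\mathcal F\to\mathcal A_m$.

**LEMMA 1.** *Let $m=m(K,d)$.*

(a) *Every stable prior has clarity at most $1/m$ at some point of $\mathcal F$.*

(b) *Let $\rho$ be a continuous symmetric density on $\Theta^K$ that is positive exactly on $\mathcal C$. Some stable prior with symmetrization $\rho$ has clarity $1/m$ throughout $\mathcal C$.*

*Hence $c(K,d)=1/m(K,d)$.*

Thus the best guarantee is attained, and it is the reciprocal of an integer. Our main result evaluates that integer.

**RESULT 2.** *For every $K\ge2$, $m(K,1)=1$. For $d\ge2$, let $q$ be the largest prime power dividing $K$, and put*
$$m^*=\begin{cases}\min(d,K)&\text{if }K\text{ is a prime power},\\ \min(d-1,q)&\text{otherwise.}\end{cases}$$
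*Then $m^*/2\le m(K,d)\le m^*$. Moreover, $m(K,d)=m^*$ under any one of the conditions*

(i) *$q$ is prime;*

(ii) *$(m^*-1)^2<q$;*

(iii) *$d\ge2q-1$;*

(iv) *$K$ is a prime power and $d\ge K$.*

Condition (i) covers every squarefree $K$, and it holds on a set of density one. Indeed, only finitely many $K$ have $q\le y$, and the sum of the reciprocals of the proper prime powers above $y$ tends to zero as $y\to\infty$.

Both extremes are settled for all $K$ and $d$. First, $c(K,d)=1$ if $d=1$, or if $d=2$ and $K$ is not a prime power. In every other case $c(K,d)\le\frac12$, so every stable prior has a parameter value at which, in the limit (1), no observation is clearly classified. Second, $c(K,d)=1/K$ if and only if $K$ is a prime power and $d\ge K$. Every stable prior then has a parameter value at which (1) equals $1/K$ for every class and every observation.

One might hope to escape these bounds by giving up continuity, for example through an ordering constraint. This can make the posterior confident, but it cannot make its choice of names repeatable from sample to sample.

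**RESULT 3.** *Let $2\epsilon<|\theta-\theta_\sigma|$ for all $\theta\in\mathcal F$ and all $\sigma\neq\mathrm{id}$. For every prior, stable or not, and every $N$, there is a $\theta_0\in\mathcal F$ such that*
$$\sum_{\sigma:\,\sigma(i)=j}\mathcal E_{\theta_0}\,\Pi(N_\epsilon(\theta_{0\sigma})\mid\mathbf X_1,\dots,\mathbf X_N)\le\frac1{m(K,d)}\qquad\text{for all }i,j.$$
*The same holds if the posterior is replaced by any distribution on $\Theta^K$ depending measurably on the unclassified sample, such as the output of a relabelling algorithm.*

## 3. EXAMPLE OF AN OPTIMAL PRIOR

Take $K=3$ and $\Theta=\mathbb R^2$, so that $c=\frac12$. Let $a_1,a_2,a_3$ be noncollinear prior guesses for the three parameters, with the origin chosen so that they sum to zero. Give each labelling the score $s_\sigma=\sum_i a_i^{\mathsf T}\eta_{\sigma(i)}$. Independent $\mathbf N(a_i,I)$ priors give $w_\sigma\propto\exp(s_\sigma)$. We replace the exponential by the positive part:
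$$\pi(\theta)\propto\Big(\sum_i a_i^{\mathsf T}\eta_i\Big)_+\exp\Big(-\tfrac12\sum_i|\eta_i|^2\Big).\tag{2}$$

The scores of the three even permutations sum to zero, as do those of the three odd ones. If no score is positive, all six therefore vanish. Taking differences then gives $(a_i-a_l)^{\mathsf T}(\eta_j-\eta_k)=0$ for all indices, so the populations coincide. Hence (2) is stable.

At most two even and two odd labellings have positive weight. Each even permutation agrees with each odd one in exactly one place, so
$$\|M\|=\max_{\sigma\text{ even}}w_\sigma+\max_{\sigma\text{ odd}}w_\sigma\ge\tfrac12 .$$
The prior (2) is therefore optimal. If the $a_i$ form an equilateral triangle, equality holds at $\eta_j=-ta_j$ for every $t>0$, however large.

For normal populations with unknown means and covariance matrices, $k$ predictors give $d=k(k+3)/2$. Table 1 lists some exact values from Result 2.

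TABLE 1: Values of $m(K,d)=1/c(K,d)$ for normal populations.

| Predictors | $d$ | $K=2$ | 3 | 4 | 5 | 6 | 7 | 10 | 11 | 30 | 31 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 2 | 2 | 1 | 2 | 1 | 2 | 1 | 2 |
| 2 | 5 | 2 | 3 | 4 | 5 | 3 | 5 | 4 | 5 | 4 | 5 |
| 3 | 9 | 2 | 3 | 4 | 5 | 3 | 7 | 5 | 9 | 5 | 9 |
| 5 | 20 | 2 | 3 | 4 | 5 | 3 | 7 | 5 | 11 | 5 | 20 |

The crab analysis of Cooley and MacEachern uses three predictors. If all four gender-by-colour groups were unclassified, every stable prior would have a configuration of separated populations at which all limiting class probabilities equal $\frac14$. With six groups, a suitable prior would have clarity $\frac13$ everywhere.

## 4. CONCLUSION

Apart from the cases $d=1$, and $d=2$ with $K$ not a prime power, continuity of the prior odds forces ambiguity about every class at once for some separated populations. Elicitation can move this ambiguity but cannot remove it. These are worst-case statements, and a well informed prior may give the ambiguous configurations little probability.

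Two matters remain open. Result 2 leaves a gap of at most a factor of two when $q$ is a proper prime power and $d$ lies roughly between $\sqrt q$ and $2q$. The smallest undecided case is $m(4,3)\in\{2,3\}$. Also, our general constructions are existence proofs, and formulas as simple as (2) would be useful.

## APPENDIX

All maps are continuous. The group $G=S_K$ acts on matrices by permuting columns. We write $W_K$ for the vectors in $\mathbb R^K$ with sum zero, $S(V)$ for the unit sphere of $V$, and $*$ for the join. The term $(-1)$-connected means nonempty. We use the following known facts.

**(T1)** Let $\Gamma$ be a finite group. A $\Gamma$-CW complex $Y$ maps equivariantly to a $\Gamma$-space $T$ if the fixed set $T^H$ is $(j-1)$-connected whenever $Y$ has a $j$-cell with stabilizer $H$ (tom Dieck 1987, Chapter II).

**(T2)** The space of $K$ distinct points of $\mathbb R^d$ deformation retracts equivariantly onto a finite free $S_K$-complex $\mathcal F=\mathcal F_K$ of dimension $(d-1)(K-1)$. If $K$ is a power of a prime $p$ and $d\ge2$, the top cohomology of $\mathcal F/S_K$, with integer coefficients twisted by the orientation of $W_K^{d-1}$, is $\mathbb Z/p$, generated by the Euler class of $W_K^{d-1}$ (Blagojević and Ziegler 2014, Theorem 3.13 and Section 4; see also Baris 2026, Proposition 5.1). Reducing mod $p$ and using the transfer, the mod $p$ Euler class is nonzero on $\mathcal F/P$ for a Sylow $p$-subgroup $P$.

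**(T3)** The *chessboard complex* $\Delta_{a,b}$ consists of the nonnegative $a\times b$ matrices with total 1 and at most one positive entry in each row and column. It is $(\nu-2)$-connected, where $\nu=\min\{a,b,\lfloor(a+b+1)/3\rfloor\}$ (Björner *et al.* 1994). For an odd prime $p$, the $l$-fold join $\Delta_{p-1,p}^{*l}$ is an orientable pseudomanifold of dimension $l(p-1)-1$ on which $\mathbb Z/p$ acts freely. It has an equivariant map to $S(W_p^{\,l})$ of degree prime to $p$ (Vrećica and Živaljević 2011, Proposition 2, following Blagojević, Matschke and Ziegler 2015).

**(T4)** Let $Y$ be a finite free $G$-complex and $T$ a $k$-connected $G$-complex, with $k\ge1$ and $\dim Y\le2k+1$. If for each prime $p$ there is a map $Y\to T$ equivariant for a Sylow $p$-subgroup, then there is a $G$-equivariant map. This is Theorem B of Baris (2026), which extends an argument of Crabb (2022). It amounts to applying the transfer to the stable Euler class, a complete obstruction in this range (Klein and Williams 2007, Corollary 3.4).

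**(T5)** A $\mathbb ZG$-module $L$ that is free over $\mathbb Z$ is projective if, for each prime $p$ dividing $|G|$, $L/pL$ is projective over $\mathbb F_pG$ (Rim's theorem; Brown 1982, Section VI.8).

Since $\Theta$ is homeomorphic to $\mathbb R^d$, (T2) gives an equivariant map $\mathcal C\to\mathcal F$.

*Proof of Lemma 1.* For $1\le k\le K$, let $\mathcal B_k$ be the set of doubly stochastic matrices with largest entry exactly $1/k$. Let $U$ have all entries $1/K$. We first give equivariant maps in both directions between $\mathcal A_k$ and $\mathcal B_k$.

If $A$ is doubly substochastic and $\|A\|>1/(k+1)$, the matrix with entries
$$\{A_{ij}-1/(k+1)\}_+\tag{3}$$
lies in $\mathcal A_k$. In particular (3) maps $\mathcal B_k$ to $\mathcal A_k$. A similar thresholding gives reciprocal integers in the work of Chase, Moran and Yehudayoff (2023) on replicable learning.

Conversely, let $A\in\mathcal A_k$ with $k<K$. The matrix $A'=A/(k\|A\|)$ is doubly substochastic. Let $u$ and $v$ be its vectors of row and column deficits, with common total $s$. Then $A''=A'+uv^{\mathsf T}/s$ is doubly stochastic, with $\|A''\|\ge1/k$. The added term is taken to be zero when $s=0$, and it is continuous because its entries are at most $s$. Move $A''$ linearly toward $U$ until its largest entry is $1/k$. For $k=K$, send every $A$ to $U$.

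Now let $m=m(K,d)$. If $m>1$, apply (3) with $k=m-1$ and use the minimality of $m$. This gives the following statement, which is trivial for $m=1$:
$$\text{every equivariant doubly substochastic map }A\text{ on }\mathcal F\text{ has }\min_{\theta}\|A(\theta)\|\le1/m.\tag{4}$$
Part (a) follows.

For (b), compose $\mathcal C\to\mathcal F\to\mathcal A_m\to\mathcal B_m$ to get an equivariant map $\theta\mapsto B(\theta)$. Triangulate the polytope of doubly stochastic matrices without new vertices. The barycentric coordinates $v_\sigma(B)$ are continuous and satisfy $\sum_{\sigma(i)=j}v_\sigma(B)=B_{ij}$. With $B^\tau_{ij}=B_{i\tau(j)}$, put
$$\bar v_\sigma(B)=\frac1{K!}\sum_\tau v_{\tau^{-1}\sigma}(B^\tau).$$
These weights satisfy the same equations, and $\bar v_{\rm id}(B^\sigma)=\bar v_\sigma(B)$. Define $\pi(\theta)=K!\,\rho(\theta)\,\bar v_{\rm id}(B(\theta))$ on $\mathcal C$, and $\pi=0$ elsewhere. This is a continuous density with symmetrization $\rho$, and $M(\theta)=B(\theta)$. □

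*Proof of Result 3.* By compactness, some $\epsilon'>\epsilon$ also satisfies the hypothesis. Take a continuous $\psi$ with values in $[0,1]$, equal to 1 on $[0,\epsilon]$ and to 0 on $[\epsilon',\infty)$. Put
$$A_{ij}(\theta)=\sum_{\sigma(i)=j}\mathcal E_\theta\int\psi(|\theta'-\theta_\sigma|)\,\Pi(d\theta'\mid\mathbf X_1,\dots,\mathbf X_N).$$
The $K!$ neighbourhoods are disjoint, so $A$ is doubly substochastic. The law of the sample is permutation invariant in $\theta$ and, by Scheffé's lemma, continuous in total variation. Hence $A$ is equivariant and continuous, and (4) applies. □

Lemmas 2–4 give the upper bounds on $m(K,d)$, and Lemmas 5 and 6 give the lower bounds. For a partition $\lambda$ of the columns, let $H_\lambda\le G$ be the subgroup preserving each block.

**LEMMA 2.** *Let $1\le m\le K$.*

(a) *$\mathcal B_m$ is $\{(m-1)K-1\}$-connected. Consequently $m(K,d)\le\min(d,K)$.*

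(b) *Suppose $m\ge3$, and $\lambda$ has $n\ge1$ blocks of size at most $m$ and at most one larger block. Then $\mathcal B_m^{H_\lambda}$ is $(n-1)$-connected.*

*Proof.* For any partition $\lambda$, let $T$ be the polytope of $H_\lambda$-fixed doubly stochastic matrices with entries at most $1/m$. It contains $U$, and $\mathcal B_m^{H_\lambda}$ is a union of its faces. If this union contains the $k$-skeleton of $T$, it is $(k-1)$-connected.

Let $B\in T$ have all entries below $1/m$. Join row $i$ to block $I$ when $B_{ij}>0$ for $j\in I$. Let $\beta$ be the cycle rank of this bipartite graph, that is, edges minus vertices plus components. The edge weights $z_{iI}$ that sum to zero at every vertex form a space of dimension $\beta$. For small such weights, adding $z_{iI}/|I|$ to each $B_{ij}$, $j\in I$, keeps $B$ in $T$. Hence every face containing $B$ has dimension at least $\beta$. Since columns sum to 1, every block has degree at least $m+1$.

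For (a), take singleton blocks. Then $\beta\ge(m+1)K-2K+1$, so $\mathcal B_m$ contains the $(m-1)K$-skeleton. If $d\le K$, then $\dim\mathcal F\le(d-1)K$, and (T1) gives an equivariant map $\mathcal F\to\mathcal B_d$.

For (b), let $e\ge4n$ be the number of edges at small blocks. Let $\ell\in\{0,1\}$ be the number of large blocks, $a$ the number of rows joined to no large block, and $\gamma$ the number of components. A small block supplies less than 1 to any row sum. Each of the $a$ rows therefore meets at least two small blocks, and $a\le e/2$. Thus
$$\beta=e-a-n-\ell+\gamma\ \ge\ n+(e/2-a)+(\gamma-\ell).$$
Both brackets are nonnegative. If the second vanishes, the graph is connected and has a large block. Some row then meets both a large and a small block, so $a<e/2$. In every case $\beta>n$, and $\mathcal B_m^{H_\lambda}$ contains the $n$-skeleton. □

In the next two lemmas $K$ is not a prime power, so $3\le q\le K/2$. Every $p$-subgroup of $G$ has an orbit of size at most $q$, since otherwise a power of $p$ exceeding $q$ would divide $K$.

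**LEMMA 3.** *If $K$ is not a prime power and $d\ge2$, then $m(K,d)\le d-1$.*

*Proof.* Put $m=d-1$. We may assume $m<K$. As in Baris (2026), we treat each Sylow subgroup $P$ by forgetting part of the configuration.

Choose an orbit of $P$ of size $b\le K/2$, and discard the populations outside it. This gives a $P$-map $\mathcal F\to\mathcal F_b$, where $\mathcal F_1$ is a point. By (T3), $\Delta_{K,b}$ is $(b-2)$-connected, so $\Delta_{K,b}^{*m}$ is $(mb-2)$-connected. Since $\dim\mathcal F_b=m(b-1)\le mb-1$, (T1) gives an $S_b$-map $\mathcal F_b\to\Delta_{K,b}^{*m}$. Form the weighted sum of the $m$ matrices in the join, and fill the other columns with zeros. We obtain a $P$-map $\mathcal F\to\mathcal A_m$.

If $m\ge2$, pass on to $\mathcal B_m$. Since $\dim\mathcal F=m(K-1)\le2(m-1)K-1$, Lemma 2(a) and (T4) give a $G$-map $\mathcal F\to\mathcal B_m$.

If $m=1$, normalize so as to land in $\Delta_{K,K}\subset\mathcal A_1$. This complex is $k$-connected with $k=\lfloor(2K+1)/3\rfloor-2\ge2$. The inequality $K-1\le2k+1$ holds for $K=6$ and for all $K\ge8$, so (T4) applies again. □

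**LEMMA 4.** *If $K$ is not a prime power, then $m(K,d)\le q$ for every $d$.*

*Proof.* We build a contractible $G$-complex that maps to $\mathcal B_q$. The method of attaching cells is that of Oliver (1975) and Assadi (1982), used for a related problem by Knudsen and Weinberger (2024). We choose the stabilizers so that the dimensions match Lemma 2(b).

Call a set *small* if its size is at most $q$. Call a partition $\lambda$ *admissible* if it has $n(\lambda)\ge1$ small blocks and at most one other block. A strictly coarser admissible partition has fewer small blocks. Indeed, its small blocks are unions of small blocks of $\lambda$, and the small blocks determine an admissible partition.

For a $p$-subgroup $Q$, let $\lambda(Q)$ be the admissible partition formed by its small orbits and the union of its other orbits. If $\mu$ is admissible and $Q\le H_\mu$, the small blocks of $\mu$ are unions of small $Q$-orbits, so $H_{\lambda(Q)}\le H_\mu$. Hence, in any complex $Y$ whose stabilizers are groups $H_\mu$ with $\mu$ admissible,
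$$Y^Q=Y_{\lambda(Q)},\qquad\text{where }Y_\lambda\equiv Y^{H_\lambda}.\tag{5}$$

Let $\mathcal P(\lambda)$ be the set of primes $p\le K$ such that $\lambda=\lambda(Q)$ for some $p$-subgroup $Q$. For the partition into singletons, this is all primes $p\le K$. We construct a countable $G$-complex $Y$ with three properties:

1. Each cell has stabilizer $H_\lambda$ for some admissible $\lambda$, and dimension at most $n(\lambda)$.
2. $Y_\lambda$ is $\mathbb F_p$-acyclic for every $p\in\mathcal P(\lambda)$.
3. $Y$ is contractible.

Start from the empty set, and treat the $G$-orbits of admissible partitions in order of increasing $n=n(\lambda)$. Let $\Gamma$ be the quotient of the normalizer of $H_\lambda$ by $H_\lambda$. Attaching $G/H_\lambda\times D^j$ to $Y$ attaches a free $\Gamma$-orbit of $j$-cells to $Y_\lambda$. It does not change the fixed sets already treated.

If $n=1$, the partition has two blocks of different sizes, so $\Gamma$ is trivial. Add one orbit of vertices, making $Y_\lambda$ a point. If $n\ge2$ and $\mathcal P(\lambda)$ is empty, do nothing.

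Otherwise, $Y_\lambda$ so far has dimension at most $n-1$. Attach free $\Gamma$-cells of dimension at most $n-1$ to make it $(n-2)$-connected. We claim that $H_{n-1}(Y_\lambda;\mathbb F_p)$ is projective over $\mathbb F_p\Gamma$ for each $p\in\mathcal P(\lambda)$.

Choose a $p$-subgroup $Q$ with $\lambda(Q)=\lambda$, and let $R$ be a nontrivial $p$-subgroup of $\Gamma$. In the preimage of $R$, take a Sylow $p$-subgroup $Q'\supset Q$. It maps onto $R$, so (5) gives
$$(Y_\lambda)^R=Y^Q\cap Y^{Q'}=Y^{Q'}=Y_{\lambda(Q')}.$$
Since $Q\le Q'$ and $Q'\not\le H_\lambda$, the partition $\lambda(Q')$ is strictly coarser than $\lambda$. Thus $(Y_\lambda)^R$ is $\mathbb F_p$-acyclic, by induction.

Let $P$ be a Sylow $p$-subgroup of $\Gamma$. If $P$ is trivial, the claim is Maschke's theorem. If not, let $Y'$ be the union of the sets $(Y_\lambda)^R$ over $1\ne R\le P$. This family is closed under intersection, so $Y'$ is $\mathbb F_p$-acyclic by Mayer–Vietoris. The chain complex of $(Y_\lambda,Y')$ is free over $\mathbb F_pP$. Its only homology is $H_{n-1}(Y_\lambda;\mathbb F_p)$, in its top degree. The complex therefore splits, and this homology is projective over $\mathbb F_pP$, hence over $\mathbb F_p\Gamma$. The claim is proved.

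Put $\Lambda=\mathbb Z$ if $\lambda$ consists of singletons, and $\Lambda=\mathbb Z/\prod_{p\in\mathcal P(\lambda)}p$ otherwise. Then $H_{n-1}(Y_\lambda;\Lambda)$ is projective over $\Lambda\Gamma$. In the integral case this uses (T5), the top homology being free over $\mathbb Z$.

Attach countably infinitely many free orbits of $(n-1)$-cells by constant maps. This adds a free summand of infinite rank and makes the module free, by the Eilenberg swindle. By the Hurewicz theorem, each element of a basis is represented by a map of $S^{n-1}$. Attach a free orbit of $n$-cells along each of these maps. Now $Y_\lambda$ is $\Lambda$-acyclic.

At the last step $n=K$ and $Y_\lambda=Y$. It is then acyclic and simply connected, hence contractible, and all three properties hold.

By (T1), property 3 gives a $G$-map $\mathcal F\to Y$. Property 1 and Lemma 2(b) give a $G$-map $Y\to\mathcal B_q$. □

**LEMMA 5.** *Let $d\ge2$. If $K$ is a prime power, then $m(K,d)\ge K/\lceil K/d\rceil$. If $K$ is prime, then $m(K,d)\ge\min(d,K)$.*

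*Proof.* Put $m=m(K,d)$ and $W=W_K$, and take an equivariant $B:\mathcal F\to\mathcal B_m$. Split the rows into $d$ groups, possibly empty, of size at most $\lceil K/d\rceil$. Summing the rows of $B-U$ within each of the first $d-1$ groups gives an equivariant map to $W^{d-1}$. By (T2) it has a zero. There the last group also sums to zero, so $1/m=\|B\|\le\lceil K/d\rceil/K$. This proves the first assertion, and the second when $d\ge K$.

Now let $K=p$ be prime and $2\le d<K$, so that $p$ is odd. Put
$$P=\mathbb Z/p,\qquad l=K-d,\qquad D=\Delta_{K-1,K}^{*l},\qquad S=S(W^l).$$
Forming the weighted sum of the matrices in the join and appending a zero row maps $D$ to $\mathcal A_l$. This gives a $P$-map $B':D\to\mathcal B_l$. Matrices with zero row and column sums form the representation $W^{K-1}$. We claim that the $P$-map
$$\mathcal F*D\to W^{K-1},\qquad(1-s)\theta+sy\longmapsto(1-s)B(\theta)+sB'(y)-U\tag{6}$$
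has a zero.

Use equivariant cohomology with coefficients $\mathbb F_p$, and let $e$ be the Euler class of $W$. The joins $\mathcal F*D$ and $\mathcal F*S$ are free $P$-complexes of dimension $t=(K-1)^2$.

Collapsing $\mathcal F$ to the origin maps $(\mathcal F*S,S)$ to the unit ball of $W^l$ and its boundary. Let $u$ be the pullback of the Thom class. Its image in $H^*_P(\mathcal F*S)$ is $e^l$. The quotient $(\mathcal F*S)/S$ is the Thom space of $\mathcal F\times W^l$, so (T2) and the Thom isomorphism give $e^{d-1}u\neq0$ in $H_P^t(\mathcal F*S,S)$. Since $S$ is free and $\dim S<t-1$, we have $H_P^{t-1}(S)=0$. Hence the image $e^{K-1}$ is nonzero in $H_P^t(\mathcal F*S)$.

For a free complex, the transfer identifies the top homology of the quotient with the invariant top homology. An invariant top class of $\mathcal F*S$ has the form $z*[S]$ with $z$ invariant. Under the map $\mathcal F*D\to\mathcal F*S$ supplied by (T3), the invariant class $z*[D]$ goes to $z*[S]$ times a unit of $\mathbb F_p$. The map of quotients is thus onto in $H_t$ and injective in $H^t$. Therefore $e^{K-1}\ne0$ on $\mathcal F*D$, which proves the claim.

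At a zero of (6), the nonnegative matrices $(1-s)B$ and $sB'$ sum to $U$. Their largest entries give $(1-s)/m\le1/K$ and $s/l\le1/K$. It follows that $m+l\ge K$, that is, $m\ge d$. □

**LEMMA 6.** *Let $d\ge2$, let $q$ be a power of the prime $p$, and suppose $m=m(K,d)<q$. Let $h$ be the largest power of $p$ not exceeding $m$, and put $r=q/h\ge2$. Then*
$$d-1<m+\frac m{r-1}.\tag{7}$$

*Proof.* Suppose instead that $m\le(d-1)(1-1/r)$. Let $L$ be the simplicial complex of nonnegative $K\times q$ matrices with total 1 and at most $m$ positive entries in each row and column. Let $P$ be a Sylow $p$-subgroup of $S_q$, and put $V=W_q^{d-1}$.

Suppose $H\le P$ has $u$ orbits on the columns, of which $u'$ have size at most $m$. An $H$-fixed matrix of $L$ vanishes on the larger orbits, so $\dim L^H\le mu'-1$. Also $\dim V^H=(d-1)(u-1)$.

If $u'<u$, then $mu'\le(d-1)(u-1)$ because $m\le d-1$. If $u'=u$, every orbit has size at most $h$, so $u\ge r$, and the same inequality follows from our supposition. Thus $\dim L^H\le\dim S(V^H)$ for every $H$. After subdividing $L$, (T1) gives a $P$-map $L\to S(V)$. Extend it homogeneously to a map $\phi$ from the cone on $L$ to $V$, vanishing only at the zero matrix.

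We now use a product of configuration spaces, as do Vassiliev (1988) and Karasev (2009). Place $K/q$ copies of $\mathcal F_q$ in disjoint balls of $\Theta$. This gives a $P^{K/q}$-map
$$\mathcal F_q^{K/q}\to\mathcal C\to\mathcal A_m.$$
Cut the resulting matrix into $K/q$ blocks of $q$ columns, and apply $\phi$ to each. Some block is nonzero, so we get an equivariant map to $V^{K/q}$ with no zero. But the mod $p$ Euler class of this bundle over $(\mathcal F_q/P)^{K/q}$ is a cross product of classes that are nonzero by (T2). By the Künneth formula it is nonzero, a contradiction. □

*Proof of Result 2.* Write $m=m(K,d)$. Lemma 2(a) settles $d=1$. For $d\ge2$, Lemmas 2–4 give $m\le m^*\le q$.

Suppose $m<m^*$. Then $m<q$, and (7) gives $d\le2m$. This proves $m\ge m^*/2$ and rules out (iii). Lemma 5 rules out (iv).

If $K$ is a prime power, it follows that $m^*=d<K$. Lemma 5 rules out (i). Under (ii), it gives $m\ge Kd/(K+d-1)>d-1$, a contradiction.

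If $K$ is not a prime power, each of (i) and (ii) gives $r>m$. In the first case $r=q$, and in the second $r\ge q/m>m$. Then (7) gives $d-1<m+1$, so $m\ge d-1\ge m^*$, again a contradiction. □

## REFERENCES

Assadi, A.H. (1982). *Finite Group Actions on Simply-Connected Manifolds and CW Complexes*. American Mathematical Society.

Avvakumov, S., Karasev, R., and Skopenkov, A. (2023). Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica*, 43, 717–727.

Baris, N. (2026). The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248.

Berk, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37, 51–58.

Björner, A., Lovász, L., Vrećica, S.T., and Živaljević, R.T. (1994). Chessboard complexes and matching complexes. *J. London Math. Soc.*, 49, 25–39.

Blagojević, P.V.M., Matschke, B., and Ziegler, G.M. (2015). Optimal bounds for the colored Tverberg problem. *J. Eur. Math. Soc.*, 17, 739–754.

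Blagojević, P.V.M., and Ziegler, G.M. (2014). Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 200, 49–77.

Brown, K.S. (1982). *Cohomology of Groups*. Springer-Verlag.

Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. *Proc. 64th IEEE Symposium on Foundations of Computer Science*.

Cooley, C.A., and MacEachern, S.N. (1999). Prior elicitation in the classification problem. *Canad. J. Statist.*, 27, 299–313.

Crabb, M.C. (2022). Multivalued sections and self-maps of sphere bundles. arXiv:2208.09637.

Dym, N., Lawrence, H., and Siegel, J.W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *Proc. 41st International Conference on Machine Learning*.

Jasra, A., Holmes, C.C., and Stephens, D.A. (2005). Markov chain Monte Carlo methods and the label switching problem in Bayesian mixture modeling. *Statist. Sci.*, 20, 50–67.

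Karasev, R.N. (2009). The genus and the category of configuration spaces. *Topology Appl.*, 156, 2406–2415.

Klein, J.R., and Williams, E.B. (2007). Homotopical intersection theory, I. *Geom. Topol.*, 11, 939–977.

Knudsen, B., and Weinberger, S. (2024). On the analog category of finite groups. arXiv:2411.14958.

Kunkel, D., and Peruggia, M. (2020). Anchored Bayesian Gaussian mixture models. *Electron. J. Statist.*, 14, 3869–3913.

Oliver, R. (1975). Fixed-point sets of group actions on finite acyclic complexes. *Comment. Math. Helv.*, 50, 155–177.

tom Dieck, T. (1987). *Transformation Groups*. de Gruyter.

Vassiliev, V.A. (1988). Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.*, 22, 182–190.

Vrećica, S.T., and Živaljević, R.T. (2011). Chessboard complexes indomitable. *J. Combin. Theory Ser. A*, 118, 2157–2166.
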